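# Parameter Privacy with Finitely Many Particles: Leakage Certificates and Sharp Rates for the Particle-Belief MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a data provider that releases randomized measurements of a dynamical system while limiting their mutual information with a secret parameter. Yu, Zhou and Yang approximate the resulting belief Markov decision process (MDP) with $N$ particles and prove that the optimal value converges. Their theorem gives no rate and covers only finite-dimensional families of release densities. We show that every particle policy can be run on the real system with exactly its predicted costs, and with leakage at most $O(1/N)$ above the prediction. For statewise convex classes of release kernels with an integrable upper envelope, we prove that the value error is $O(1/N)$, without continuity or dimension assumptions. The constants are optimal within a factor of six. When all kernels are allowed and the model is Lipschitz in a $d$-dimensional state, the worst-case error is of order $N^{-2/3}$ for $d=1$, $\sqrt{\log N/N}$ for $d=2$, and $N^{-1/d}$ for $d\ge3$. For finite-dimensional families it is of order $N^{-1/2}$. We give matching lower bounds for all these rates.

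## 1 Introduction

Operators of vehicles, buildings and power networks publish measurements so that others can coordinate with them. The same measurements can reveal confidential parameters such as controller gains. A standard remedy is to randomize the release and penalize its mutual information (MI) with the secret. The optimal policy then solves an MDP whose state is the adversary's belief [1,2].

Yu, Zhou and Yang [1] handle continuous states by replacing this belief with $N$ weighted particles. Their main theorem [1, Theorem 8] states that the particle value converges almost surely to the exact value. It assumes a compact state space, Feller dynamics, and a compact finite-dimensional family of continuous release densities lying between two envelopes.

Quantitative results are known for related problems. Lim et al. [3] bound the particle-belief error in partially observed MDPs with finitely many actions and state-dependent rewards. Recent work treats risk-averse and robust criteria [4,5]. Tan and Xu [6] give a regret bound under a Doeblin condition, with a particle term that decays at best as $N^{-1/2}$. For static mechanisms on finite alphabets, empirical leakage is accurate to order $N^{-1/2}$, up to a logarithm for Shannon MI [7,8].

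These results leave two issues open. First, a data provider chooses an entire kernel at each step, so its natural action space is infinite-dimensional. Second, convergence of values does not bound what a policy designed with finitely many particles reveals to an exact Bayesian adversary.

*Statement of Contribution.* We make three contributions. First, we give an implementation of any particle policy whose true leakage is certified for every $N$ (Theorem 1). Second, we replace the asymptotic statement of [1] by the following bounds, and extend the last of them to continuous parameters.

| Admissible kernels | Value error | Result |
|---|---|---|
| Finite-dimensional families as in [1] | $N^{-1/2}$ | Theorem 4 |
| Statewise convex, with an upper envelope | $N^{-1}$ | Theorem 2 |
| All kernels, Lipschitz model | $N^{-2/3}$, $\sqrt{\log N/N}$, $N^{-1/d}$ for $d=1$, $d=2$, $d\ge3$ | Theorem 3 |

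Third, we prove that each rate is attained (Theorem 5).

Several ingredients come from earlier work. Inserting a prescribed state into a particle system is the device of conditional sequential Monte Carlo [9]. Realizing a mean-preserving change of belief through signals of the informed party is the splitting argument of Aumann and Maschler [10]. We also use the $\chi^2$ bound on plug-in entropy bias [11] and optimal matching estimates [13,14]. Releasing data computed from a nearby surrogate state has a static precedent in [12].

## 2 Problem Statement

We use the model of [1]. The secret $\Theta$ takes $K$ values, except in Corollary 1. The state $X_t\in\mathsf X$, the external input $W_t$ and the shared data $Y_t$ take values in Polish spaces. Write $S_t=(\Theta,X_t)$ and $H_t=(W_{1:t},Y_{1:t-1})$. The input $W_1$ is fixed and $S_1\sim\beta$. For $t=1,\dots,T$, the variables
$$Y_t\sim\pi_t(\cdot\mid S_t,H_t),\qquad X_{t+1}\sim p(\cdot\mid\Theta,X_t,W_t),\qquad W_{t+1}\sim p(\cdot\mid W_t,Y_t)$$
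are drawn with fresh randomness. The adversary knows the model and the policy. All kernels are Borel, conditional laws are taken in jointly measurable versions, and logarithms are natural.

A policy is admissible if $\pi_t(\cdot\mid\cdot,h)$ belongs to a given class $\mathcal A_t$ for every $h$. Its leakage is $I^\pi=I(\Theta;Y_{1:T},W_{1:T})$. For a weight $\rho\ge0$ and costs $c_t$ bounded below, the optimal value is
$$V^*(\beta)=\inf_\pi\Big\{\rho I^\pi+\sum_{t=1}^T\mathbb E^\pi c_t(S_t,W_t,Y_t)\Big\},\tag{1}$$
which we assume finite. In the Lagrangian problem of [1], $c_t$ is the expected system cost plus $\lambda(\ell(X_t,Y_t)-\hat D)$, where $\ell$ is the distortion. The *constrained problem* instead imposes $\mathbb E\ell(X_t,Y_t)\le\hat D$ for all $t$.

Each of the following assumptions is used only where stated.

**Assumption 1 (Statewise convexity).** There are convex, weakly closed sets $\mathcal C_t(s)$ of output laws such that $\mathcal A_t=\{\mathcal K:\mathcal K(\cdot\mid s)\in\mathcal C_t(s)\text{ for all }s\}$.

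Examples are the class of all kernels, the class of all densities between the two envelopes of [1], and a single kernel. A closed convex set of laws contains all mixtures of its elements, by the Hahn–Banach theorem.

**Assumption 2 (Upper envelope).** There are measures $\overline{\mathcal K}_t$ of mass at most $\kappa<\infty$ such that $\mathcal K(\cdot\mid s)\le\overline{\mathcal K}_t$ for all $s$ and all $\mathcal K\in\mathcal A_t$.

This is one part of [1, Assumption 6(iii)].

**Assumption 3 (Dominated transitions).** There are $m\ge1$, $a\ge1$ and a probability kernel $\mu$ such that the $m$-step transition law from any $(\theta,x)$, under any inputs $w_{1:m}$, is at most $a\,\mu(\cdot\mid\theta,w_{1:m})$.

This holds if the $m$-step transition has a bounded density on a bounded state space. It serves only to improve the dependence on $T$.

## 3 Belief MDP Formulation

Given a belief $\alpha$ and a kernel $\mathcal K$, draw $S\sim\alpha$ and $Y\sim\mathcal K(\cdot\mid S)$. We write $\alpha\mathcal K$ for the law of $Y$ and $\mathcal I(\alpha,\mathcal K)$ for $I(\Theta;Y)$. The Bayes update $\Phi(\alpha,\mathcal K,w,y)$ is the law of $S$ given $Y=y$, propagated one step under input $w$. By the chain rule, (1) is a belief MDP with update $\Phi$ and stage leakage $\mathcal I$ [1].

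We need two facts about auxiliary random variables $Z_1,\dots,Z_T$, which will later be particle clouds. Put
$$G_t^-=(H_t,Z_{1:t-1}),\qquad G_t=(H_t,Z_{1:t}).$$
The first fact adapts the argument of [1, Theorem 1]. See Appendix A for both proofs.

**Lemma 1 (Removal of Private Randomness).** *Let Assumption 1 hold. Suppose the provider generates $Z_t$ from $(S_{1:t},G_t^-)$ and fresh randomness, and then releases $Y_t\sim\sigma_t(\cdot\mid S_t,G_t)\in\mathcal C_t(S_t)$. Then some admissible policy yields the same law of $(S_t,H_t,Y_t)$ for every $t$.*

The second fact says that unbiased errors in the belief preserve all costs, and raise the leakage by at most a relative entropy. For a fixed policy $\pi$, let $F_t=(Y_{t:T},W_{t+1:T})$. Let $Q_t(\cdot\mid s)$ be the law of $(\Theta,F_t)$ given $S_t=s$ and $H_t$.

**Lemma 2 (Unbiased Belief Perturbations).** *Let $\alpha_t^-$ and $\alpha_t$ be beliefs that are functions of $G_t^-$ and $G_t$, respectively. Suppose that*

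1. *$\mathbb E[\alpha_t\mid G_t^-]=\alpha_t^-$;*
2. *$Y_t\sim\alpha_t\pi_t$ given $G_t$, and $W_{t+1}\sim p(\cdot\mid W_t,Y_t)$ given $(G_t,Y_t)$;*
3. *$\alpha_{t+1}^-=\Phi(\alpha_t,\pi_t,W_t,Y_t)$.*

*Let $\mathbb E^\pi$ and $I^\pi$ refer to the real system started from $\alpha_1^-$. Then, for every measurable $f$ bounded below,*
$$\mathbb E\iint f(s,H_t,y)\,\pi_t(dy\mid s,H_t)\,\alpha_t(ds)=\mathbb E^\pi f(S_t,H_t,Y_t),\tag{2}$$
*and*
$$\sum_t\mathbb E\,\mathcal I(\alpha_t,\pi_t)\le I^\pi+\sum_t\mathbb E\,\mathrm{KL}(\alpha_tQ_t\,\|\,\alpha_t^-Q_t).\tag{3}$$

## 4 Particle-Belief Formulation and Finite-Particle Guarantees

### 4.1 Particle formulation

Start from $\beta_1^-=\beta$. Each stage has two steps.

1. *Sampling.* Based on $G_t^-$, the filter selects weights $\omega_{i,t}\ge0$ and laws $\nu_{i,t}$ with $\sum_{i=1}^N\omega_{i,t}\nu_{i,t}=\beta_t^-$. It draws $\xi_{i,t}\sim\nu_{i,t}$ independently. The cloud is $Z_t=(\xi_{i,t},\omega_{i,t})_{i\le N}$, and $\hat\beta_t=\sum_i\omega_{i,t}\delta_{\xi_{i,t}}$.
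2. *Release.* A particle policy selects $\sigma_t(\cdot\mid\cdot,G_t)\in\mathcal A_t$. Then $Y_t\sim\hat\beta_t\sigma_t$, $W_{t+1}\sim p(\cdot\mid W_t,Y_t)$, and $\beta_{t+1}^-=\Phi(\hat\beta_t,\sigma_t,W_t,Y_t)$.

The *bootstrap filter* has $\omega_{i,t}=1/N$ and $\nu_{i,t}=\beta_t^-$. The definition also covers stratified and residual resampling, and propagation without resampling. It excludes dependent schemes such as systematic resampling.

The particle leakage is $I^{(N)}(\sigma)=\sum_t\mathbb E\,\mathcal I(\hat\beta_t,\sigma_t)$, and the particle value is
$$V^{(N)}(\beta)=\inf_\sigma\Big\{\rho I^{(N)}(\sigma)+\sum_t\mathbb E\iint c_t(s,W_t,y)\,\sigma_t(dy\mid s,G_t)\,\hat\beta_t(ds)\Big\}.$$
If $\beta$ is itself a cloud, we take the $\nu_{i,1}$ to be its atoms. Then $V^{(N)}(\beta)$ is the value computed by the particle Bellman equation [1, Eq. (12)]. If the first cloud is sampled, $V^{(N)}(\beta)$ is the mean of that value. Later starting times correspond to shorter horizons.

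Let $\bar\omega_t=\max_i\omega_{i,t}$. We state all bounds in terms of a number $n$ such that
$$\mathbb E\,\bar\omega_t\le1/n\qquad\text{for all }t\text{ and all particle policies}.\tag{4}$$
This is a form of the $\infty$-effective sample size of [15]. For the bootstrap filter, $n=N$.

**Remark 1 (Adaptive resampling).** Under Assumption 2, the largest updated weight is at most $\bar\omega_t/g(Y_t)$, where $g=d(\hat\beta_t\sigma_t)/d\overline{\mathcal K}_t$. Its conditional mean is therefore at most $\kappa\bar\omega_t$. Resampling to equal weights cannot increase the largest weight. So, from equal initial weights, every resampling trigger satisfies (4) with $n=N/\kappa^{T-1}$.

**Lemma 3 (Sampling Error).** *For every bounded complex function $f$,*
$$\mathbb E\big[\,|(\hat\beta_t-\beta_t^-)f|^2\mid G_t^-\big]\le\bar\omega_t\operatorname{Var}_{\beta_t^-}(f).\tag{5}$$
*If a Markov kernel $Q$ satisfies $Q(\cdot\mid s)\le R$ for all $s$, where $R$ has mass at most $\Lambda$, then*
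$$\mathbb E\big[\mathrm{KL}(\hat\beta_tQ\,\|\,\beta_t^-Q)\mid G_t^-\big]\le\bar\omega_t(\Lambda-1).\tag{6}$$
*Here $f$, $Q$ and $R$ may depend on $G_t^-$.*

See Appendix B.1 for the proof.

### 4.2 Leakage certificate

The provider knows its own state and can place it in the cloud. The *planted implementation* of a particle policy $\sigma$ runs on the real system as follows.

1. Draw a secret index $J_t$, equal to $j$ with probability $\frac{d(\omega_{j,t}\nu_{j,t})}{d\beta_t^-}(S_t)$.
2. Set $\xi_{J_t,t}=S_t$, and draw the other particles independently from their laws $\nu_{i,t}$.
3. Release $Y_t\sim\sigma_t(\cdot\mid S_t,G_t)$, and compute $\beta_{t+1}^-$ as before.

For the bootstrap filter, this overwrites one uniformly chosen particle with the true state. The provider need not know the dynamics of $W_t$.

**Theorem 1 (Finite-Particle Certificate).** *For every particle policy $\sigma$, the expected costs and distortions of its planted implementation equal those of $\sigma$ in the particle MDP. Its true leakage satisfies*
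$$I(\Theta;Y_{1:T},W_{1:T})\le I^{(N)}(\sigma)+\frac{T(K-1)}{n}.$$
*The bound holds even if the adversary also sees the clouds. The last term can be dropped if each $\nu_{i,t}$ is carried by a single value of $\theta$.*

None of Assumptions 1–3 is needed (see Appendix B.2). Any upper bound on the particle MI, such as the Gaussian-mixture bounds in [1], therefore yields a bound against an exact Bayesian adversary.

### 4.3 Convergence at rate $1/N$

Let $\Lambda_j=\kappa^j$. If Assumption 3 holds, let $\Lambda_j=\min\{\kappa^j,a\kappa^m\}$ instead.

**Theorem 2 (Dimension-Free Value Error).** *Under Assumptions 1 and 2, for every initial belief $\beta$,*
$$-\frac{\rho\,T(K-1)}{n}\ \le\ V^{(N)}(\beta)-V^*(\beta)\ \le\ \frac{\rho}{n}\sum_{j=1}^T(K\Lambda_j-1).\tag{7}$$
*The left inequality needs only Assumption 1, and the right one does not need Assumption 1. Both also hold for the constrained problem.*

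**Proof sketch for Theorem 2.** Planting, followed by Lemma 1, converts any particle policy into an admissible exact policy. Conversely, an exact policy can be used in the particle MDP by ignoring the cloud, and Lemmas 2 and 3 bound its extra leakage. Both conversions preserve all expected costs, so no estimate uniform over the policy class is needed. See Appendix B.3 for details.

The bounds do not depend on the costs, the multiplier $\lambda$, or any dimension. Under Assumption 3 they are linear in $T$. Together with Theorem 1, they show that an $\varepsilon$-optimal particle policy, once planted, is $(\varepsilon+O(1/n))$-optimal on the real system.

Inequality (7) compares the two values at the same cloud, or in the mean over a sampled cloud. The value at one sampled cloud can still fluctuate by order $N^{-1/2}$.

### 4.4 Unrestricted data-sharing policies

We next remove the envelope, so that deterministic and singular releases are allowed. Let $\mathcal W$ denote the 1-Wasserstein distance.

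**Assumption 4 (Continuous model).** The set $\mathsf X\subset[0,1]^d$ is compact. Assumption 1 holds with $\mathcal C_t(s)$ independent of $s$. There are continuous, concave, nondecreasing functions $\varpi_c,\varpi_p$, vanishing at zero, such that
$$|c_t(\theta,x,w,y)-c_t(\theta,x',w,y)|\le\varpi_c(\|x-x'\|),$$
$$\mathcal W\big(p(\cdot\mid\theta,x,w),p(\cdot\mid\theta,x',w)\big)\le\varpi_p(\|x-x'\|).$$

Such moduli exist, for example, when the input and output spaces are compact and the costs and transitions are jointly continuous. Define
$$r_1(z)=z^{-2/3},\qquad r_2(z)=\sqrt{(\log z)/z},\qquad r_d(z)=z^{-1/d}\quad(d\ge3).$$

**Theorem 3 (Value Error without an Envelope).** *Let Assumption 4 hold and $n\ge2K$. There is a constant $C_d$, depending only on $d$, such that with $e_0=0$ and $e_t=\varpi_p(e_{t-1})+C_d\,r_d(n/K)$,*
$$-\frac{\rho\,T(K-1)}n\ \le\ V^{(N)}(\beta)-V^*(\beta)\ \le\ 2\rho T\,r_d(n/K)+\sum_{t=1}^T\varpi_c(e_t).$$
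*If $\varpi_c(z)=L_cz$ and $\varpi_p(z)=L_pz$, the right side is at most*
$$T\Big(2\rho+C_dL_c\sum_{j=0}^{T-1}L_p^j\Big)\,r_d(n/K).$$
*Moreover, $V^*$ is weakly continuous at every belief that gives positive mass to each $\theta$.*

**Proof sketch for Theorem 3.** We transport the cloud to a surrogate belief and apply an exact policy there. Sampling errors at fine scales are paid for in transport cost, and errors at coarse scales in leakage. For $d=1$, intervals of length $1/M$ give errors $\sqrt{K/(nM)}$ and $KM/n$, which balance at $(K/n)^{2/3}$. This is faster than the Wasserstein convergence of the cloud itself. See Appendix B.4.

**Corollary 1 (Continuous Parameters).** *Let $\Theta\in[0,1]^P$ have any prior. Let Assumption 4 hold, and suppose that the costs, the transitions and the law of $X_1$ given $\theta$ are Lipschitz in $(\theta,x)$, uniformly in the other arguments. Build the particle MDP after rounding $\Theta$ to a regular grid of $K\le n/2$ cells. Its value then differs from $V^*(\beta)$ by at most*
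$$C\big(K^{-1/P}+r_d(n/K)\big),$$
*with $C$ independent of $K$ and $n$. For $d\ge3$, the choice $K\asymp n^{P/(P+d)}$ gives $O(n^{-1/(P+d)})$.*

See Appendix B.5 for the proof.

### 4.5 Parametric policies and almost sure convergence

Finally, we return to the policy families of [1], which need not be statewise convex.

**Assumption 5 (Parametric family).** The output space is Euclidean. The class $\mathcal A_t$ consists of densities $k_t(y\mid s;u)$, with $u$ in a compact set $\mathcal U_t\subset\mathbb R^{d_u}$, and policies select $u$ measurably. Moreover,
$$0<\underline k_t(y)\le k_t(y\mid s;u)\le\overline k_t(y),\qquad|k_t(y\mid s;u)-k_t(y\mid s;v)|\le L\|u-v\|\,\overline k_t(y),$$
$$\int\overline k_t\big(1+\|y\|+|\log\underline k_t|+|\log\overline k_t|\big)\,dy<\infty,\qquad|c_t|\le C_0(1+\|y\|).$$

These are the quantitative parts of [1, Assumption 6], with linear growth of the distortion made explicit.

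**Theorem 4 (Value Error for Parametric Families).** *Under Assumption 5, there is a constant $C$, independent of $\beta$ and $n$, such that*
$$-Cn^{-1/2}\le V^{(N)}(\beta)-V^*(\beta)\le Cn^{-1}.$$
*If also $\mathsf X$ is compact, the state transition is Feller, and $k_t$ and $c_t$ are continuous in $x$, then $V^*$ is weakly continuous.*

See Appendix B.6 for the proof. The bounds in Theorems 3 and 4 are uniform in the initial belief, so the triangle inequality gives the following.

**Corollary 2 (Almost Sure Convergence).** *Assume the hypotheses of Theorem 3, or all those of Theorem 4. Let $\beta$ give positive mass to each $\theta$. If clouds $\hat\beta^{(N)}$ converge weakly to $\beta$ almost surely and $n\to\infty$, then $V^{(N)}(\hat\beta^{(N)})\to V^*(\beta)$ almost surely.*

This recovers the conclusion of [1, Theorem 8] and extends it to unrestricted kernels. In the setting of [1], the cloud reached along a fixed history satisfies $N\bar\omega_t\le\prod_{j<t}\overline k_j(y_j)/\underline k_j(y_j)$. Hence $n\asymp N$ by the argument of Remark 1.

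**Remark 2 (Belief-dependent families).** In [1], $k_t$ may also depend on the belief, with no continuity required in that argument. Convergence can then fail. Take $T=1$, $X_1$ uniform on $[0,1]$, and cost $\tanh y$. Let the only density be $(1\pm\frac12\tanh y)\phi(y)$, where $\phi$ is the standard normal density and the sign is positive exactly at finitely supported beliefs. The two values are then opposite nonzero constants. For this reason, Assumption 5 lets the belief act only through the choice of $u$.

## 5 Tightness of the Bounds

**Theorem 5 (Matching Lower Bounds).** *Consider the bootstrap filter.*

*(a) For all integers $K,\kappa\ge2$ and $T,m\ge1$, some model satisfying Assumptions 1–3 with $a=1$ has*
$$\liminf_{N\to\infty}N\big(V^{(N)}-V^*\big)\ge\frac\rho2\sum_{j=1}^T(K-1)(\Lambda_j-1).$$

*(b) For all $K\ge2$ and $T\ge1$, some model satisfying Assumptions 1 and 2 has*
$$\limsup_{N\to\infty}N\big(V^{(N)}-V^*\big)\le-\frac\rho2\,T(K-1).$$

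*(c) For every $d\ge1$, some Lipschitz model satisfying Assumption 4, with all kernels admissible, has $V^{(N)}-V^*\ge c\,r_d(N)$ for some $c>0$ and all large $N$.*

*(d) Some model satisfying all hypotheses of Theorem 4 has $V^{(N)}-V^*\le-cN^{-1/2}$ for some $c>0$.*

See Appendix C for the proof. Since $K\Lambda-1\le3(K-1)(\Lambda-1)$ for $K,\Lambda\ge2$, the right side of (7) is optimal within a factor of six on these models. The left side is optimal within a factor of two. Taking $m=T$ in (a) shows that exponential dependence on the horizon cannot be avoided under Assumptions 1 and 2 alone. Parts (c) and (d) show that neither assumption can be dropped from Theorem 2.

## 6 Conclusion

We determined the worst-case order of the particle-belief value error for three classes of data-sharing policies, and certified the true leakage of any particle policy. These results rely on the provider's knowledge of its own state, which lets it realize the particle model exactly. They concern approximation error and do not bound the cost of solving the particle MDP. The optimal dependence on the horizon in Theorems 3 and 4 is left open.

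## A Proofs in Section 3

### A.1 Proof for Lemma 1

Define
$$\pi_t(\cdot\mid s,h)=\int\sigma_t(\cdot\mid s,h,z)\,\mathbb P(Z_{1:t}\in dz\mid S_t=s,H_t=h).$$
This is a mixture of elements of $\mathcal C_t(s)$, so $\pi$ is admissible. If $(S_t,H_t)$ has the same law under both mechanisms, then so does $(S_t,H_t,Y_t)$. The latter law determines that of $(S_{t+1},H_{t+1})$ through the two transition kernels. The claim follows by induction. ∎

### A.2 Proof for Lemma 2

We first show that
$$\mathbb E\int\psi(s,H_t)\,\alpha_t^-(ds)=\mathbb E^\pi\psi(S_t,H_t)\qquad\text{for all }\psi\ge0.$$
This is clear for $t=1$. If it holds at $t$, condition 1 lets us replace $\alpha_t^-$ by $\alpha_t$, which gives (2) at $t$. By conditions 2 and 3, the left side at $t+1$ is the left side of (2) with
$$f(s,h,y)=\iint\psi\big((\theta,x'),(h,y,w')\big)\,p(dx'\mid s,w_t)\,p(dw'\mid w_t,y).$$
This completes the induction.

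For (3), let $U_t(\alpha)\in[0,\log K]$ be the MI between $\Theta$ and $F_t$ under $\alpha Q_t$, and let $U_{T+1}=0$. Under $\alpha Q_t$, the input $W_{t+1}$ is independent of $\Theta$ given $Y_t$. The chain rule therefore gives
$$U_t(\alpha_t)=\mathcal I(\alpha_t,\pi_t)+\mathbb E[U_{t+1}(\alpha_{t+1}^-)\mid G_t].$$
Summing over $t$ and using $U_1(\alpha_1^-)=I^\pi$, we obtain
$$\sum_t\mathbb E\,\mathcal I(\alpha_t,\pi_t)=I^\pi+\sum_t\mathbb E\big[U_t(\alpha_t)-U_t(\alpha_t^-)\big].$$
Fix $G_t^-$, draw $Z_t$, and then draw $(\Theta,F)\sim\alpha_tQ_t$. By condition 1, the marginal law of $(\Theta,F)$ is $\alpha_t^-Q_t$. The conditional mean of the $t$-th difference is thus
$$I(\Theta;F\mid Z_t)-I(\Theta;F)=I(Z_t;F\mid\Theta)-I(Z_t;F)\le I(Z_t;\Theta,F).$$
The last quantity equals $\mathbb E[\mathrm{KL}(\alpha_tQ_t\|\alpha_t^-Q_t)\mid G_t^-]$. ∎

## B Proofs in Section 4

### B.1 Proof for Lemma 3

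By independence, the left side of (5) is $\sum_i\omega_{i,t}^2\operatorname{Var}_{\nu_{i,t}}(f)$. The law of total variance gives $\sum_i\omega_{i,t}\operatorname{Var}_{\nu_{i,t}}(f)\le\operatorname{Var}_{\beta_t^-}(f)$, which proves (5).

For (6), write $Q(dv\mid s)=g_v(s)R(dv)$ with $0\le g_v\le1$, and put $\bar g_v=\beta_t^-g_v$. Then $\operatorname{Var}_{\beta_t^-}(g_v)\le\bar g_v(1-\bar g_v)$. By unbiasedness, $\hat\beta_tQ$ almost surely gives no mass to $\{\bar g_v=0\}$. Using $\mathrm{KL}\le\chi^2$ and (5), the left side of (6) is at most
$$\int_{\{\bar g_v>0\}}\frac{\bar\omega_t\operatorname{Var}_{\beta_t^-}(g_v)}{\bar g_v}\,R(dv)\le\bar\omega_t\int(1-\bar g_v)\,R(dv)\le\bar\omega_t(\Lambda-1).\qquad∎$$

### B.2 Proof for Theorem 1

Suppose that $S_t\sim\beta_t^-$ given $G_t^-$, as is true for $t=1$. Dropping the time index, the conditional law of $(J,S,\xi)$ is
$$\omega_j\nu_j(ds)\,\delta_s(d\xi_j)\prod_{i\ne j}\nu_i(d\xi_i)=\Big[\prod_i\nu_i(d\xi_i)\Big]\,\omega_j\delta_{\xi_j}(ds).$$
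Summing over $j$ shows that the cloud has the law prescribed in Section 4.1, and that $S_t\sim\hat\beta_t$ given $G_t$. Hence $Y_t\sim\hat\beta_t\sigma_t$ given $G_t$. The input $W_{t+1}$ is independent of $S_{t+1}$ given $(G_t,Y_t)$. Bayes' rule then gives $S_{t+1}\sim\beta_{t+1}^-$ given $G_{t+1}^-$.

By induction, $(Z_{1:T},Y_{1:T},W_{1:T})$ has the law of the particle MDP, and $\hat\beta_t$ is the exact posterior given $G_t$. The expected costs and distortions therefore agree, and $\sum_tI(\Theta;Y_t\mid G_t)=I^{(N)}(\sigma)$. The chain rule gives
$$I(\Theta;Y_{1:T},W_{1:T},Z_{1:T})=I^{(N)}(\sigma)+\sum_tI(\Theta;Z_t\mid G_t^-).$$
The $t$-th term of the sum is $\mathbb E\,\mathrm{KL}(\hat q_t\|q_t^-)$, where $\hat q_t$ and $q_t^-$ are the $\theta$-marginals of $\hat\beta_t$ and $\beta_t^-$. Apply (6) with $Q(\cdot\mid s)=\delta_\theta$ and $R$ the counting measure. This bounds the term by $(K-1)/n$. If each $\nu_{i,t}$ is carried by one value of $\theta$, then $\hat q_t=q_t^-$ and the term vanishes. ∎

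### B.3 Proof for Theorem 2

Let $\sigma$ be a particle policy. Theorem 1 and Lemma 1 give an admissible policy with the same expected costs and distortions, and with leakage at most $I^{(N)}(\sigma)+T(K-1)/n$. This proves the left inequality.

Conversely, let $\pi$ be admissible and set $\sigma_t(\cdot\mid s,G_t)=\pi_t(\cdot\mid s,H_t)$. Lemma 2 applies with $\alpha_t^-=\beta_t^-$ and $\alpha_t=\hat\beta_t$. By (2), expected costs and distortions are unchanged.

It remains to dominate $Q_t$. Put $j=T-t+1$ and fix $\theta$. In the iterated integral that defines the law of $F_t$, replace all $j$ release kernels by their envelopes. The states then integrate out. What remains is a dominating measure $R_\theta$ that does not depend on $x$ and has mass at most $\kappa^j$.

If Assumption 3 holds and $j>m$, we can instead replace only the first $m$ release kernels. We then bound the resulting $m$-step state transition by $a\mu$. All remaining factors are probability kernels, so this choice of $R_\theta$ has mass at most $a\kappa^m$. For $j\le m$ we already have $\kappa^j\le a\kappa^m$.

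Thus $Q_t(\cdot\mid s)\le\sum_\theta\delta_\theta\otimes R_\theta$, a measure of mass at most $K\Lambda_j$. By (3), (4) and (6),
$$I^{(N)}(\sigma)\le I^\pi+\frac1n\sum_{j=1}^T(K\Lambda_j-1).$$
This proves the right inequality. Both conversions preserve the distortion constraints. ∎

### B.4 Proof for Theorem 3

The left inequality is contained in Theorem 2. For beliefs with a common $\theta$-marginal $q$, put
$$\mathcal W_\Theta(\alpha,\alpha')=\sum_\theta q(\theta)\,\mathcal W\big(\alpha(\cdot\mid\theta),\alpha'(\cdot\mid\theta)\big).$$
This cost is attained by a transport kernel that preserves $\theta$. Optimal couplings can be chosen measurably in their marginals [16, Corollary 5.22].

*Step 1: smoothing the cloud.* If $d=1$, divide $[0,1]$ into $M=\lceil(n/K)^{1/3}\rceil$ equal intervals. If $d\ge2$, use the trivial partition, so that $M=1$. A *cell* is a set $B=\{\theta\}\times A$ with $A$ in the partition. Define
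$$\tilde\beta_t=\sum_B\hat\beta_t(B)\,\beta_t^-(\cdot\mid B).$$
Then $\mathbb E[\tilde\beta_t\mid G_t^-]=\beta_t^-$, and $\tilde\beta_t$ has the $\theta$-marginal of $\hat\beta_t$. The divergence $\mathrm{KL}(\tilde\beta_t\|\beta_t^-)$ equals that of the cell probabilities. Applying (6) to the cell label gives
$$\mathbb E\,\mathrm{KL}(\tilde\beta_t\|\beta_t^-)\le KM/n\le2r_d(n/K).\tag{B.1}$$
We claim that
$$\mathbb E\,\mathcal W_\Theta(\hat\beta_t,\tilde\beta_t)\le C_d\,r_d(n/K).\tag{B.2}$$

For $d=1$, the distance equals $\sum_\theta\int_0^1|(\hat\beta_t-\tilde\beta_t)(\{\theta\}\times[0,x])|\,dx$. Whole cells cancel. So for $x\in A$ and $B=\{\theta\}\times A$, the integrand is $|\hat\beta_tf|$ with
$$f=\mathbf 1_B\big(\mathbf 1_{\{X\le x\}}-\beta_t^-(X\le x\mid B)\big).$$
Under $\beta_t^-$, this function has mean zero and variance at most $\beta_t^-(B)$. By (5), the conditional mean of the distance is at most
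$$\frac1M\sum_B\sqrt{\bar\omega_t\,\beta_t^-(B)}\le\sqrt{\bar\omega_tK/M}.$$
With (4), this proves (B.2) for $d=1$.

For $d\ge2$, we use [14, Proposition 2]. For laws $\mu,\nu$ on $[0,1]^d$, characters $\chi_k(x)=e^{\mathrm i\langle k,x\rangle}$ and any $\tau>0$,
$$\mathcal W(\mu,\nu)\le\Big(\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{e^{-2\tau\|k\|^2}}{\|k\|^2}\,|(\mu-\nu)\chi_k|^2\Big)^{1/2}+2\sqrt{2d\tau}.$$
Take $\mu=\hat\beta_t(\cdot\mid\theta)$ and $\nu=\beta_t^-(\cdot\mid\theta)$. Then $\hat q_t(\theta)(\mu-\nu)\chi_k=\hat\beta_tf$ with $f=\mathbf 1_\theta(\chi_k-\nu\chi_k)$. Under $\beta_t^-$, this function has mean zero and variance at most $q_t^-(\theta)$. By (5), Jensen's inequality and $\sum_\theta\sqrt{q_t^-(\theta)}\le\sqrt K$, the left side of (B.2) is at most
$$\sqrt{\frac Kn}\Big(\sum_{k\ne0}\frac{e^{-2\tau\|k\|^2}}{\|k\|^2}\Big)^{1/2}+2\sqrt{2d\tau}.$$
The sum is $O(\log(1+1/\tau))$ for $d=2$ and $O(\tau^{1-d/2})$ for $d\ge3$. Taking $\tau=(K/n)^{2/d}$ proves (B.2).

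*Step 2: the particle policy.* Fix an admissible $\pi$ and set $\alpha_1^-=\beta$. Suppose $\alpha_t^-$ has been defined and has the $\theta$-marginal of $\beta_t^-$. Let $\Gamma_t^-$ be an optimal transport kernel from $\beta_t^-$ to $\alpha_t^-$, and put $\alpha_t=\tilde\beta_t\Gamma_t^-$. Let $\Gamma_t$ be an optimal transport kernel from $\hat\beta_t$ to $\alpha_t$. Both kernels preserve $\theta$. Define
$$\sigma_t=\Gamma_t\pi_t,\qquad\alpha_{t+1}^-=\Phi(\alpha_t,\pi_t,W_t,Y_t).$$
The kernel $\sigma_t$ is admissible, because $\mathcal C_t$ is closed under mixtures and does not depend on $s$.

Given $G_t$, realize the output by drawing $S\sim\hat\beta_t$, then $S'\sim\Gamma_t(\cdot\mid S)$, then $Y_t\sim\pi_t(\cdot\mid S',H_t)$. Since $S$ and $S'$ share their $\theta$-coordinate,
$$\hat\beta_t\sigma_t=\alpha_t\pi_t,\qquad\mathcal I(\hat\beta_t,\sigma_t)=\mathcal I(\alpha_t,\pi_t).$$
For the same reason, $\alpha_{t+1}^-$ and $\beta_{t+1}^-$ have the same $\theta$-marginal almost surely, so the recursion continues. On null sets we use $\sigma_t=\pi_t$.

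*Step 3: leakage.* We have $\mathbb E[\alpha_t\mid G_t^-]=\beta_t^-\Gamma_t^-=\alpha_t^-$, so Lemma 2 applies. By data processing, $\mathrm{KL}(\alpha_tQ_t\|\alpha_t^-Q_t)\le\mathrm{KL}(\tilde\beta_t\|\beta_t^-)$. Hence (3) and (B.1) give
$$I^{(N)}(\sigma)\le I^\pi+2T\,r_d(n/K).$$

*Step 4: costs.* The kernel $\Gamma_t^-$ transports $\tilde\beta_t$ to $\alpha_t$. Its cost is linear in $\tilde\beta_t$, so its conditional mean is $\mathcal W_\Theta(\beta_t^-,\alpha_t^-)$. With (B.2) and the triangle inequality,
$$\mathbb E\,\mathcal W_\Theta(\hat\beta_t,\alpha_t)\le C_d\,r_d(n/K)+\mathbb E\,\mathcal W_\Theta(\beta_t^-,\alpha_t^-).$$
Given $(G_t,Y_t)$, the pair $(S,S')$ of Step 2 couples the two posteriors. Propagating both gives
$$\mathcal W_\Theta(\beta_{t+1}^-,\alpha_{t+1}^-)\le\mathbb E\big[\varpi_p(\|X-X'\|)\mid G_t,Y_t\big].$$
By Jensen's inequality and induction, $\mathbb E\|X-X'\|=\mathbb E\,\mathcal W_\Theta(\hat\beta_t,\alpha_t)\le e_t$. The particle cost at stage $t$ is therefore
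$$\mathbb E\,c_t(S,W_t,Y_t)\le\mathbb E\,c_t(S',W_t,Y_t)+\varpi_c(e_t)=\mathbb E^\pi c_t+\varpi_c(e_t),$$
where the equality is (2). Taking the infimum over $\pi$ proves the upper bound. The Lipschitz case follows by solving the recursion for $e_t$.

*Step 5: continuity.* Repeat Steps 2–4 without sampling, so that $\hat\beta_t=\tilde\beta_t=\beta_t^-$. Start from any $\alpha_1^-=\alpha$ with the $\theta$-marginal of $\beta$. Then $\sigma$ is an exact policy, and
$$V^*(\beta)\le V^*(\alpha)+\sum_{j=0}^{T-1}\varpi_c\big(\varpi_p^{\circ j}(\mathcal W_\Theta(\beta,\alpha))\big).\tag{B.3}$$

Now let $\beta^k\Rightarrow\beta$, where $\beta$ gives positive mass to each $\theta$. Let $\alpha^k$ have the $\theta$-marginal of $\beta^k$ and the conditional laws of $\beta$. Since $\mathsf X$ is compact, $\mathcal W_\Theta(\beta^k,\alpha^k)\to0$.

With the conditional laws fixed, the objective of each policy is concave in the $\theta$-marginal. So $V^*$ is concave in this marginal. It is also finite, because a policy of finite cost under $\beta$ has finite cost given each $\theta$. It is therefore continuous in the interior of the simplex, and $V^*(\alpha^k)\to V^*(\beta)$. Applying (B.3) in both directions gives $V^*(\beta^k)-V^*(\alpha^k)\to0$. ∎

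### B.5 Proof for Corollary 1

Let $(\Theta,\Theta')$ be any coupling of two priors, and let $\pi$ be a policy for the second. A provider with secret $\Theta$ draws $\Theta'$ from its conditional law and maintains a surrogate state $X_t'$. It draws $X_1'$ given $X_1$ from an optimal coupling of the two initial laws. It draws $X_{t+1}'$ given $X_{t+1}$ from an optimal coupling of $p(\cdot\mid\Theta,X_t,W_t)$ and $p(\cdot\mid\Theta',X_t',W_t)$. It releases $Y_t\sim\pi_t(\cdot\mid\Theta',X_t',H_t)$.

Given $(\Theta,\Theta')$, the process $(X',Y,W)$ follows the model with parameter $\Theta'$. So $\Theta\to\Theta'\to(Y_{1:T},W_{1:T})$ is a Markov chain, and the leakage is at most $I^\pi$. The Lipschitz conditions give $\mathbb E\|X_t-X_t'\|\le C\,\mathbb E\|\Theta-\Theta'\|$ by induction, and the costs change by at most the same order. Lemma 1, whose proof does not use finiteness of the parameter set, removes the private variables.

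Apply this in both directions to $\Theta$ and its rounding. The two exact values differ by $O(K^{-1/P})$. Theorem 3, applied to the rounded problem, completes the proof. ∎

### B.6 Proof for Theorem 4

The upper bound follows from Theorem 2. For the lower bound, let $V_t^*(\alpha,w_t)$ be the exact value from time $t$.

*Step 1: sensitivity to the belief.* For a path $f=(y_{t:T},w_{t+1:T})$, define
$$R(df)=\prod_{j=t}^T\overline k_j(y_j)\,dy_j\prod_{j=t}^{T-1}p(dw_{j+1}\mid w_j,y_j),$$
$$\delta(f)=\prod_{j=t}^T\frac{\underline k_j(y_j)}{\overline k_j(y_j)},\qquad\bar c(f)=C_0\sum_{j=t}^T(1+\|y_j\|).$$
Run the state chain from $S_t=s$ under the inputs in $f$. For $u=u_{t:T}$, put $\Pi_u=\prod_jk_j(y_j\mid S_j;u_j)/\overline k_j(y_j)$ and
$$g_{f,u}(s)=\mathbb E\,\Pi_u\in[\delta(f),1],\qquad g'_{f,u}(s)=\frac{\mathbb E\big[\Pi_u\sum_jc_j(S_j,w_j,y_j)\big]}{\bar c(f)}\in[-1,1].$$
Both functions are $L$-Lipschitz in each $u_j$ in the supremum norm. Let $\mathcal F_f$ consist of all functions $\mathbf 1_\theta$, $\mathbf 1_\theta g_{f,u}$ and $g'_{f,u}$. For $\varepsilon\le1$, its $\varepsilon$-covering number in that norm is at most $C\varepsilon^{-Td_u}$, uniformly in $f$.

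A policy assigns parameters $u(f)$ to each path. Put $q_\theta=\alpha\mathbf 1_\theta$, $z_\theta=\alpha(\mathbf 1_\theta g_{f,u(f)})$ and $z=\sum_\theta z_\theta$. The objective of the policy from belief $\alpha$ is
$$\int\Big[\rho\sum_\theta z_\theta\log\frac{z_\theta}{q_\theta z}+\bar c(f)\,\alpha g'_{f,u(f)}\Big]R(df).\tag{B.4}$$
Along the segment between two beliefs we have $\delta q_\theta\le z_\theta\le q_\theta$. The derivative of the sum in (B.4) with respect to $z_\theta$ is $\log(z_\theta/(q_\theta z))$, of modulus at most $\log(1/\delta)$. Its derivative with respect to $q_\theta$ is $-z_\theta/q_\theta$, of modulus at most one. These bounds hold for every policy, so
$$|V_t^*(\alpha,w_t)-V_t^*(\alpha',w_t)|\le\int B(f)\sup_{\varphi\in\mathcal F_f}|(\alpha-\alpha')\varphi|\,R(df),\tag{B.5}$$
where $B=\rho K(1+\log(1/\delta))+\bar c$. By Assumption 5, $\int B\,dR$ is bounded uniformly in $w_t$.

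*Step 2: sampling.* Condition on $G_t^-$. By Hoeffding's inequality, the centered process $\varphi\mapsto(\hat\beta_t-\beta_t^-)\varphi$ has sub-Gaussian increments for the metric $\sqrt{\bar\omega_t}\,\|\cdot\|_\infty$. Dudley's inequality [17, Theorem 8.1.3] bounds its expected supremum modulus over $\mathcal F_f$ by
$$C\sqrt{\bar\omega_t}\int_0^1\sqrt{\log(C\varepsilon^{-Td_u})}\,d\varepsilon.$$
With (4) and (B.5), we get
$$\mathbb E\big|V_t^*(\hat\beta_t,W_t)-V_t^*(\beta_t^-,W_t)\big|\le Cn^{-1/2}.\tag{B.6}$$

*Step 3: telescoping.* By dominated convergence in (B.4), restricting each $\mathcal U_j$ to a countable dense subset does not change $V_t^*$. Dynamic programming with countably many actions then gives Borel values and Borel $\varepsilon$-optimal policies. Prefixing an arbitrary action to such a policy shows that $V_t^*$ is at most the stage objective of that action plus the expectation of $V_{t+1}^*$.

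Apply this inequality at $\hat\beta_t$ along any particle policy, and sum over $t$. The particle objective is at least
$$V^*(\beta)+\sum_t\mathbb E\big[V_t^*(\hat\beta_t,W_t)-V_t^*(\beta_t^-,W_t)\big].$$
Now (B.6) gives the lower bound.

*Step 4: continuity.* Under the additional hypotheses, the members of $\mathcal F_f$ are continuous. The class is totally bounded, so $\alpha^k\Rightarrow\alpha$ implies $\sup_{\varphi\in\mathcal F_f}|(\alpha^k-\alpha)\varphi|\to0$ for each $f$. Dominated convergence in (B.5) completes the proof. ∎

## C Proof for Theorem 5

The external input is constant in all four examples.

### C.1 Part (a)

Let $\Theta$ be uniform. Independently, let $\zeta_1,\zeta_2,\dots$ be i.i.d. uniform on $\{1,\dots,\kappa\}$, and set $X_t=(\zeta_t,\dots,\zeta_{t+m-1})$. Take zero costs, and let $Y_t=\zeta_t$ be the only admissible release. Assumptions 1–3 hold with $a=1$, and $V^*=0$.

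Fix $t$. Let $\mathbb E_y$ refer to the filter run with the outputs frozen at $y=y_{1:t-1}$. Let $A_t$ be the law of $(\Theta,\zeta_t)$ under $\hat\beta_t$, and let $I(A_t)$ be its MI. The expected leakage at stage $t$ is
$$\sum_y\mathbb E_y\Big[I(A_t)\prod_{j<t}\hat\beta_j(\zeta_j=y_j)\Big].\tag{C.1}$$
For each $y$, every cloud converges in probability to the uniform law. So the product tends to $\kappa^{1-t}$, and the conditional laws below exist with probability tending to one.

Put $j_0=\max\{1,t-m+1\}$. For $j_0\le j\le t$, consider the $N_j$ particles of cloud $j$ with $\zeta_{j:t-1}=y_{j:t-1}$. Let $A_j$ be their empirical law of $(\Theta,\zeta_t)$. Let $A_{j_0-1}$ be the corresponding conditional law under $\beta_{j_0}^-$. This last table is a product law, because $\zeta_t$ is drawn afresh at time $j_0$.

We have $N_j/N\to\kappa^{j-t}$. Given the past and $N_j$, the table $N_jA_j$ is multinomial with probabilities $A_{j-1}$. Apply the multinomial central limit theorem successively. It shows that $\sqrt N(A_t-A_{j_0-1})$ converges to a centered Gaussian table. Its covariance is $v=\sum_{j=j_0}^t\kappa^{t-j}$ times that of one uniform multinomial trial.

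MI and its gradient vanish at positive product tables. At the uniform table, its second-order term is $\frac{K\kappa}2\|\mathsf PE\|^2$ in the direction $E$. Here $\mathsf P$ is the orthogonal projection onto tables with zero row and column sums, which has rank $(K-1)(\kappa-1)$. Taylor expansion at $A_{j_0-1}$ therefore gives
$$2N\,I(A_t)\Rightarrow v\,\chi^2_{(K-1)(\kappa-1)}.$$
Finally, $v(\kappa-1)=\kappa^{\min\{t,m\}}-1=\Lambda_t-1$. Apply Fatou's lemma in (C.1) and sum over $t$. ∎

### C.2 Part (b)

Let $\Theta$ be uniform, the state trivial and the costs zero. Force $Y_t$ to be constant for $t<T$, and force $Y_T=\Theta$. Then $V^*=\rho\log K$ and
$$V^{(N)}-V^*=-\rho\,\mathbb E\,\mathrm{KL}(\hat q_T\,\|\,\mathrm{uniform}).$$
The law $\hat q_T$ results from $T$ successive multinomial samples of size $N$. The central limit theorem and Taylor expansion give $2N\,\mathrm{KL}(\hat q_T\|\mathrm{uniform})\Rightarrow T\chi^2_{K-1}$. Fatou's lemma completes the proof. ∎

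### C.3 Part (c)

Take $T=1$, $\rho=1$ and $c_1=\|x-y\|$ with $y\in\mathbb R^d$. Let $\Theta$ be uniform on $\{-1,1\}$, and let $X_1$ be independent and uniform on $[0,1]^d$. Releasing $Y_1=X_1$ shows that $V^*=0$.

*Step 1: a dual bound.* Fix a cloud $(\theta_i,x_i)_{i\le N}$ and any kernel. Let $I$ and $D$ be its particle leakage and distortion, and let $\bar\theta=N^{-1}\sum_i\theta_i$. If $f:\mathbb R^d\to[-h,h]$ is 1-Lipschitz, Pinsker's inequality gives
$$\frac1N\sum_i\theta_if(x_i)\le D+\mathbb E[\Theta f(Y)\mid Z_1]\le D+h\sqrt{2I}+h|\bar\theta|.$$
Let $\Psi(h)$ be the expected supremum of the left side over such $f$. Multiply by $\varepsilon\in(0,1]$ and use $\varepsilon h\sqrt{2I}\le I+\varepsilon^2h^2/2$. This yields
$$V^{(N)}\ge\varepsilon\Psi(h)-\tfrac12\varepsilon^2h^2-\varepsilon hN^{-1/2}.\tag{C.2}$$

*Step 2: a lower bound on $\Psi$.* Define
$$\mathcal R(b)=\mathbb E\sup_f\sum_{i\le b}\theta_if(x_i),$$
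where $f$ ranges over the 1-Lipschitz maps $[0,1]^d\to[-1,1]$. By Jensen's inequality, $\mathcal R$ is nondecreasing. Constant functions give $\mathcal R(b)\ge c\sqrt b$.

For $d=2$, the expected optimal matching cost between two independent uniform samples of size $b$ is at least $c\sqrt{b\log b}$ [13; 14, Eq. (1)]. By Kantorovich duality and symmetrization, this cost is at most $2\mathcal R(b)$. Hence $\mathcal R(b)\ge c\sqrt{b\log b}$ when $d=2$.

Let $1/(3h)$ be an integer and suppose $b=Nh^d\ge8$. Tile $[0,1]^d$ by cubes of side $3h$, and let $A$ be the central subcube, of side $h$, of one tile. Choose a 1-Lipschitz $f_A:A\to[-h,h]$ that maximizes $\sum_{x_i\in A}\theta_if_A(x_i)$. Set it to zero outside the interior of the tile, which is at distance $h$ from $A$. Lipschitz extension and truncation then give a 1-Lipschitz function on $\mathbb R^d$ bounded by $h$.

These choices can be made measurably from the particles in $A$ alone. Particles outside $A$ then contribute mean zero to $\sum_i\theta_if_A(x_i)$, because their signs are independent of $f_A$ and of all positions. The sum $\sum_Af_A$ is 1-Lipschitz and bounded by $h$, since each term vanishes outside the interior of its own tile.

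By Chebyshev's inequality, $A$ contains at least $b/2$ particles with probability at least $1/2$. Rescaling $A$ to the unit cube gives
$$\Psi(h)\ge\frac{(3h)^{-d}}{N}\cdot\frac h2\,\mathcal R(\lceil b/2\rceil)=\frac{3^{-d}h}{2b}\,\mathcal R(\lceil b/2\rceil).$$

*Step 3: choice of scale.*

- For $d\ge3$, take $h\asymp N^{-1/d}$ with $b\ge8$. Then $\Psi(h)\ge cN^{-1/d}$.
- For $d=2$, take $h\asymp N^{-1/4}$. Then $b\asymp\sqrt N$ and $\Psi(h)\ge c\sqrt{\log N/N}$.
- For $d=1$, take $h\asymp N^{-1/3}$. Then $b\asymp N^{2/3}$ and $\Psi(h)\ge cN^{-2/3}$.

In the first two cases take $\varepsilon=1$, since both negative terms in (C.2) are of smaller order. In the third case, $h^2\asymp N^{-2/3}$ and $hN^{-1/2}\asymp N^{-5/6}$, so a small fixed $\varepsilon$ suffices. ∎

### C.4 Part (d)

Take $T=1$, $X_1$ uniform on $\{-1,1\}$, and $c_1=x\tanh y$. Let $k(y\mid s;u)=(1+u\tanh y)\phi(y)$ with $|u|\le1/2$. All hypotheses of Theorem 4 hold, and every kernel has zero leakage. Put $\gamma=\int\tanh^2(y)\,\phi(y)\,dy>0$. Then $V^*=0$, whereas
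$$V^{(N)}=-\frac\gamma2\,\mathbb E\Big|\frac1N\sum_ix_i\Big|\le-cN^{-1/2}$$
by Khintchine's inequality. ∎
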